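\documentclass{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Exact Rate of Model Collapse for Gaussian Mixtures\\ under Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative model that is repeatedly refitted to its own samples eventually loses its diversity. For the mixture $\frac12N(-\mu,\sigma^2)+\frac12N(\mu,\sigma^2)$ with $n$ samples per round, Suresh, Thangaraj and Khandavally proved that the standard deviation exceeds $\epsilon$ after $k$ rounds with probability at most $(\sigma_0/\epsilon)e^{-k/(4n)}$, provided that maximum likelihood (ML) is replaced by a tailored approximation. They left the ML estimator itself open. We determine its rate of collapse. For all $n$ above an absolute constant and all small $\epsilon$, the probability is of exact order $(1+k/n)^{-3/2}\rho_n^k$, uniformly in $n$ and $k$, where $\rho_n=1-1/n-O(n^{-3})$ is explicit. The time to collapse concentrates around $n\log(\sigma_0/\epsilon)$, whatever the initial separation of the components. For every $n\ge2$ we prove an exponential tail bound and find the exact almost sure rate. Thus the mixture has the same exponents as a single Gaussian, but its probability of surviving for a long time is smaller by a factor of order $k/n$.
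\end{abstract}

\section{Introduction}

The output of one generative model often ends up in the training data of the next. \citet{shumailov2024} showed that this feedback can destroy the diversity of the learned distribution, and called the effect \emph{model collapse}. How much it matters depends on how many generations it takes. \citet{suresh2025} studied this question for basic parametric families in the fully synthetic loop
\begin{equation}\label{eq:loop}
X_{k,1},\dots,X_{k,n}\sim\text{iid }P_{\Theta_{k-1}},\qquad \Theta_k=\text{estimate from }(X_{k,1},\dots,X_{k,n}),\qquad k=1,2,\dots
\end{equation}
For Bernoulli, Poisson and Gaussian models, the ML estimate has a closed form and a known law. For the Gaussian mixture $\frac12N(-\mu,\sigma^2)+\frac12N(\mu,\sigma^2)$ it has neither. They therefore designed an approximate estimator, and proved that its standard deviation $\Sigma_k$ satisfies
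\begin{equation}\label{eq:old}
\Pr(\Sigma_k>\epsilon)\le\frac{\sigma_0}{\epsilon}\,e^{-k/(4n)}
\end{equation}
\citep[Theorem 4]{suresh2025}. They posed the time to collapse of the true ML estimator as an open problem.

The proof of \eqref{eq:old} dominates the new variance by the old one times a scaled chi-squared variable of mean $1+O(n^{-2})$. The ML estimator admits no such bound. When the components overlap, its variance estimate is biased \emph{upwards} at order $1/n$, with a coefficient that blows up as $\mu/\sigma\to0$. One might therefore expect overlapping components to trap the process and slow the collapse. We prove that they do not.

\subsection{Our contributions}
All our results concern the exact joint ML estimator of $\mu$ and $\sigma$.
\begin{itemize}
\item For every $n\ge2$, the probability $\Pr(\Sigma_k>\epsilon)$ decays exponentially in $k/n$. Almost every path of $\Sigma_k$ is asymptotic to a multiple of a path of the single Gaussian process (Theorem~\ref{thm:all}).
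\item For $n$ above an absolute constant, $\Pr(\Sigma_k>\epsilon)\le C(\sigma_0/\epsilon)^2e^{-k/n}$ for every initial mean and every $\epsilon\le\sigma_0$. For small $\epsilon$ we prove matching upper and lower bounds of order $(1+k/n)^{-3/2}\rho_n^k$. This is our main result (Theorem~\ref{thm:main}).
\item For the same $n$, the first round with $\Sigma_k\le\epsilon$ is $(n+O(1))\log(\sigma_0/\epsilon)$, up to an expected error of order $n\sqrt{1+\log(\sigma_0/\epsilon)}$ (Theorem~\ref{thm:time}).
\end{itemize}

\subsection{Related works}
The closest work is \citet{suresh2025}. We use their model, their form of the likelihood equations, and their observation that the fitted second moment is a martingale. Collapse of a single Gaussian was studied earlier by \citet{alemohammad2024}, \citet{bertrand2024} and \citet{shumailov2024}. Later work treats the limiting behaviour of general loops \citep{borkar2025} and the growth in sample size needed to prevent collapse \citep{xu2025,ott2026}. We know of no earlier upper or lower bound on the rate of collapse of this mixture under exact ML. Appendix~\ref{app:related} lists further work and the sources of the techniques we use. The main text states the results, and the remaining appendices prove them.

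\section{Problem setting}

\subsection{Recursive training of the mixture}
We run \eqref{eq:loop} for the family $\frac12N(-\mu,\sigma^2)+\frac12N(\mu,\sigma^2)$, $\mu\ge0$, $\sigma>0$, with $n\ge2$. The estimate $(\wh\mu,\wh\sigma)$ is the global maximizer of the likelihood, with ties resolved in favour of the smallest $\mu$. It exists almost surely (Lemma~\ref{lem:basic}) and is scale equivariant. The resulting Markov chain is $(M_k,\Sigma_k)$, started at $(\mu_0,\sigma_0)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\subsection{Martingale property and rate of model collapse}
The ML fit reproduces the second moment of the sample, so $V_k=M_k^2+\Sigma_k^2$ is a nonnegative martingale. This does not say how $V_k$ is shared between mean and variance. We measure collapse by the tail probability $\Pr(\Sigma_k>\epsilon)$, by the almost sure limit of $k^{-1}\log\Sigma_k^2$, and by the time to collapse
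\[
K_\epsilon=\min\{k:\Sigma_k\le\epsilon\}.
\]

\section{The Gaussian recursive training process}

A single Gaussian is our benchmark, and everything in this section is classical. Under ML its variance is $\sigma_0^2U_1\cdots U_k$, where the $U_j$ are iid copies of $U\sim\chi^2_{n-1}/n$. Let $\psi$ be the digamma function and set
\[
\gamma_n=-\EE\log U=\log\frac n2-\psi\Big(\frac{n-1}2\Big),\qquad
\rho_n=\min_{t\ge0}\EE U^t=\min_{t\ge0}\Big(\frac2n\Big)^t\frac{\Gamma(t+\frac{n-1}2)}{\Gamma(\frac{n-1}2)}.
\]
The minimizer $t_n$ solves $\psi(t_n+\frac{n-1}2)=\log\frac n2$. Put $s_n^2=\psi'(t_n+\frac{n-1}2)$. Then
\begin{equation}\label{eq:tilt}
\EE[U^{t_n}\log U]=0,\qquad \EE[U^{t_n}\log^2U]=\rho_ns_n^2,\qquad \EE[U^{t_n}(U-1)]=\rho_n\frac{2t_n-1}n .
\end{equation}
The standard estimates $\log(x-\frac12)<\psi(x)<\log x$ and $\psi(x)=\log(x-\frac12)+O(x^{-2})$ give $\frac12<t_n<1$ and
\[
t_n=1-O(n^{-1}),\qquad 0\le1-\tfrac1n-\rho_n=O(n^{-3}),\qquad \gamma_n=\tfrac2n+O(n^{-2}).
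\]
Also $s_n^2\sim2/n$. For fixed $n$ and $\epsilon$, the theorem of \citet{bahadur1960}, in the form of \citet{petrov1965}, gives
\begin{equation}\label{eq:gauss}
\Pr(\sigma_0^2U_1\cdots U_k>\epsilon^2)\sim\frac{(\sigma_0/\epsilon)^{2t_n}}{t_ns_n\sqrt{2\pi k}}\,\rho_n^k\qquad(k\to\infty).
\end{equation}
We use \eqref{eq:gauss} only for comparison.

\section{Gaussian mixture model (GMM)}

We begin with a result that holds for every sample size.

\begin{theorem}\label{thm:all}
Consider GMM recursive training with the exact ML estimator and any $n\ge2$.
\begin{enumerate}
\item[(a)] For all $\mu_0,\sigma_0,\epsilon,k$, we have $\Pr(\sup_{j\ge k}\Sigma_j>\epsilon)\le C(\sigma_0/\epsilon)e^{-ck/n}$.
\item[(b)] The process can be coupled with iid $U_j\sim\chi^2_{n-1}/n$ so that $\Sigma_k^2/(U_1\cdots U_k)$ and $M_k$ converge almost surely to finite positive limits. In particular, $k^{-1}\log\Sigma_k^2\to-\gamma_n$ almost surely.
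\end{enumerate}
\end{theorem}

Part (b) describes typical paths, on which the components soon separate. The tail probability is governed by the rare paths on which they do not. The next theorem determines it.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that the following hold for GMM recursive training with the exact ML estimator and $n\ge n_0$.
\begin{enumerate}
\item[(a)] For all $\mu_0,\sigma_0,\epsilon,k$,
\[
\Pr\Big(\sup_{j\ge k}\Sigma_j>\epsilon\Big)\le C\Big(\frac{\sigma_0}\epsilon\Big)^{2t_n}\rho_n^k .
\]
\item[(b)] For all $\mu_0,\sigma_0$ there is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and all $k\ge0$,
\[
\frac{c_1\,\rho_n^k}{(1+k/n)^{3/2}}\le\Pr(\Sigma_k>\epsilon)\le\frac{c_2\,\rho_n^k}{(1+k/n)^{3/2}} .
\]
Here $c_1,c_2>0$ depend on $\mu_0,\sigma_0,\epsilon$. None of $\epsilon_0,c_1,c_2$ depends on $n$ or $k$. The upper bound holds for every $\epsilon>0$.
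\end{enumerate}
\end{theorem}

The same analysis locates the time to collapse, uniformly in the initial mean.

\begin{theorem}\label{thm:time}
For $n\ge n_0$, all $\mu_0,\sigma_0$ and all $\epsilon<\sigma_0$,
\[
\EE\Big|K_\epsilon-\frac2{\gamma_n}\log\frac{\sigma_0}\epsilon\Big|\le Cn\sqrt{1+\log\frac{\sigma_0}\epsilon}.
\]
\end{theorem}

\textbf{Comparison with \citet{suresh2025}:} Inequality \eqref{eq:old} is a one-sided bound for an approximate estimator. Theorem~\ref{thm:main} is two-sided and concerns the exact one. Its exponent is about $1/n$ rather than $1/(4n)$, and the leading term of the time to collapse is $n\log(\sigma_0/\epsilon)$, against their upper bound $4n\log(\sigma_0/\epsilon)$. The factor four reflects the ML normalization $\chi^2_{n-1}/n$, where their proof compares with $\chi^2_{n-1}/(n-1)$. The new content is that the mixture attains the Gaussian exponent exactly, and that its polynomial factor is $k^{-3/2}$ instead of the $k^{-1/2}$ in \eqref{eq:gauss}. On the other hand, the constants in \eqref{eq:old} are explicit and ours are not.

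\textbf{Outline of the proof:} The variance does not contract in one step, so we replace it by a function $h(\mu,\sigma)$ that is within constant factors of $\sigma^2$. We build $h$ from the fraction $J$ of Fisher information that remains when the component labels are hidden. The key inequality (Lemma~\ref{lem:lyap}) shows that $h$ contracts strictly faster than the Gaussian variance at every value of $\mu/\sigma$. Expansions of the estimator that are uniform from $\mu/\sigma=0$ to $\infty$ transfer this to finite $n$. After tilting by $h^{t_n}$, the log signal-to-noise ratio behaves like a centred random walk, and the strictness acts as killing near the origin. Such a walk is near the origin at time $T$ with probability of order $T^{-3/2}$.

\section{Discussion}

We have found the rate of collapse of the symmetric two-component mixture under exact ML. We did not compute $n_0$. For $n<n_0$ we prove exponential decay and the exact almost sure rate, but we do not identify the tail exponent. It would be interesting to know whether Theorem~\ref{thm:main} holds for all $n\ge2$, and whether mixtures in higher dimensions also share the Gaussian exponent.

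\appendix

\section{Related work}\label{app:related}

\citet{seddik2024} bound the time to total collapse for discrete distributions. \citet{barzilai2025} and \citet{turgeman2026} study loops in which data accumulate, where collapse can be avoided. One round of our process is ML estimation for the folded normal distribution, for which see \citet{mallik2025}. Its information matrix is singular at $\mu=0$. Reparametrizing such a singularity by a power follows \citet{rotnitzky2000}, and the resulting rate $n^{-1/8}$ for $\mu$ is known for this mixture \citep{dwivedi2020}. Lemma~\ref{lem:gen} is a second-order bias calculation in the manner of \citet{cox1968}. Drift functions are a standard tool for Markov chains \citep{meyn2009}. Decay of the form $k^{-3/2}\rho^k$ is familiar from killed random walks with negative drift \citep{iglehart1974} and from branching processes in random environment \citep{geiger2003}. Our steps depend on the state and we need uniformity in $n$, so we prove the required estimate directly.

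\section{Joint ML estimation in a GMM}

We use the notation
\[
v=\mu^2+\sigma^2,\quad r=\frac\mu\sigma,\quad u=r^2,\quad \omega=\frac1{1+u},\quad w=1-\omega,\quad q=1+2u,\quad z=\frac{2u}q .
\]
A hat marks the value after one round. By equivariance we take $\sigma=1$ unless we say otherwise. The likelihood depends only on the absolute values of the data, so we may take the data to be $Y_i=r+Z_i$ with $Z_i$ iid $N(0,1)$. A bar denotes a sample average. Let
\[
U=\overline{Y^2}-\bar Y^2\sim\chi^2_{n-1}/n,\qquad S^2=\overline{Y^2}-\big(\overline{|Y|}\big)^2\le U,\qquad \xi=\log(\wh v/v).
\]
The variables $U$ and $\bar Z$ are independent.

For a random variable $X$ depending on $n$ and $u$, write $X=\cO(a)$ if, for every $p$, we have $\|X\|_p\le C_pa$ for all $n\ge n(p)$, uniformly over the range of $u$ considered. Write
\[
X=\cS(a)\quad\text{if}\quad X=\cO(an^{-1/2})\ \text{ and }\ \EE X=O(a/n).
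\]
Thus $\cO(a/n)$ is $\cS(a)$, and $\cS(a)\,\cO(n^{-1/2})$ is $\cO(a/n)$. By the Marcinkiewicz--Zygmund inequality, a centred average of $n$ iid variables has $L^p$ norm at most $C_pn^{-1/2}$ times that of one summand, for $p\ge2$.

\subsection{Basic bounds}

\begin{lemma}\label{lem:basic}
The ML estimate exists almost surely and satisfies
\begin{equation}\label{eq:ml}
\wh\mu=\overline{Y\tanh(\wh\mu Y/\wh\sigma^2)},\qquad \wh v=\overline{Y^2},\qquad S^2\le\wh\sigma^2\le4eS^2 .
\end{equation}
Uniformly in $u\ge0$, we have $\Pr(S^2\le s)\le(Cs)^{\lfloor n/2\rfloor/2}$, the variables $U^{\pm1},\wh\sigma^{\pm1},e^{\pm\xi}$ are $\cO(1)$, and
\begin{equation}\label{eq:xi}
\xi=2r\omega\bar Z+\cS(\omega),\qquad \EE\xi=-\frac{1-w^2}n+O(n^{-3/2}).
\end{equation}
\end{lemma}

\begin{proof}
The mixture density at $y$ lies between one half and one times the $N(\mu,\sigma^2)$ density at $|y|$. Since $S>0$ almost surely, the likelihood tends to zero as $\sigma\to0$ or $\mu+\sigma\to\infty$. So the maximum is attained on a compact set. The likelihood is even in $\mu$, so both partial derivatives vanish at a maximizer, even when $\wh\mu=0$. This gives the two equations, as in \citet{suresh2025}. They imply $\wh\mu\le\overline{|Y|}$, and so $\wh\sigma^2\ge S^2$. The average log-likelihood is at most $-\frac12\log(2\pi\wh\sigma^2)$ at the maximizer, and at least $-\frac12\log(8\pi eS^2)$ at $(\overline{|Y|},S)$. Hence $\wh\sigma^2\le4eS^2$.

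Let $m=\lfloor n/2\rfloor$. We have $2nS^2\ge\sum_{j\le m}(|Y_{2j}|-|Y_{2j-1}|)^2$, and these differences are independent with densities at most one. So $\Pr(S^2\le s)$ is at most the volume of a ball of radius $\sqrt{2ns}$ in $\mathbb R^m$, which is at most $(Cs)^{m/2}$. This gives the moment bounds for $U$ and $\wh\sigma$. Since $\wh v=\bar Y^2+U$,
\[
e^{-\xi}\le4+U^{-1}+(1+u)U^{-1}\mathbf 1\{\bar Y<r/2\}=\cO(1).
\]
Finally, $e^\xi-1=2r\omega\bar Z+\omega(\overline{Z^2}-1)$ is $\cO(\sqrt{\omega/n})$, with mean $0$ and variance $2(1-w^2)/n$. Expanding the logarithm gives \eqref{eq:xi}.
\end{proof}

By Lemma~\ref{lem:basic} and H\"older's inequality, a factor that grows at most exponentially in $|\log U|$, $|\log\wh\sigma|$ and $|\xi|$ does not change the $\cO$-order of a Taylor remainder. We use this without further comment.

\subsection{Well separated components}

\begin{lemma}\label{lem:high}
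There is $u_0$ such that, for all $u\ge u_0$, $n\ge2$ and $p\ge1$,
\[
\|\wh\sigma^2-U\|_p\le C_p\,\omega^2n^{-1/2},\qquad |\EE(\wh\sigma^2-U)|\le C\omega^2/n .
\]
\end{lemma}

\begin{proof}
In this proof every $\cO$ bound holds for all $n\ge2$. Let $d(\alpha,y)=y\tanh(y/\alpha)-y$. For $0<\alpha\le1$ we have $|d|+|d_\alpha|+\alpha|d_{\alpha\alpha}|\le Ce^{-y}$. Now fix $\alpha=1/r$. For all $\alpha'\in(0,1]$,
\begin{equation}\label{eq:taylord}
|d(\alpha',y)-d(\alpha,y)-d_\alpha(\alpha,y)(\alpha'-\alpha)|\le Cre^{-y}(\alpha'-\alpha)^2 .
\end{equation}
This follows from the bound on $d_{\alpha\alpha}$ if $\alpha'\ge\alpha/2$, and from the bound on $d_\alpha$ otherwise. In the mixture, $\tanh(rx)$ is the conditional mean of the label $\pm1$, so $\EE d(\alpha,Y)=0$. Also $\|e^{-Y}\|_p=C_pe^{-r}$. Hence $\bar d=\overline{d(\alpha,Y)}=\cO(e^{-r}n^{-1/2})$.

Let $\mathcal A$ be the event that $|\bar Z|\le r/4$, $U\le r/30$ and $\overline{e^{-Y}}\le e^{-r/2}$. For large $u_0$, Markov's inequality gives $\Pr(\mathcal A^c)\le C_m(nu)^{-m}$ for every $m$. Since $|\wh\sigma^2-U|\le4eU$, it suffices to work on $\mathcal A$. There \eqref{eq:ml} gives $\wh\sigma^2\le r/2\le\wh\mu\le2r$, so $\wh\alpha=\wh\sigma^2/\wh\mu\le1$. Put $R=\wh\mu-\bar Y=\overline{d(\wh\alpha,Y)}$. Then
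\begin{equation}\label{eq:R}
\wh\sigma^2-U=-R(2\bar Y+R),\qquad \wh\alpha-\alpha=\frac{\wh\sigma^2-1}{\wh\mu}-\frac{\bar Z+R}{r\wh\mu}.
\end{equation}
So $|\wh\alpha-\alpha|\le C(|U-1|+|\bar Z|+|R|)$, while $|R|\le|\bar d|+Ce^{-r/2}|\wh\alpha-\alpha|$. For large $u_0$ these inequalities give $R=\cO(e^{-r/2}n^{-1/2})$ and $\wh\alpha-\alpha=\cO(n^{-1/2})$ on $\mathcal A$. The first claim follows from \eqref{eq:R}.

By \eqref{eq:taylord} and \eqref{eq:R}, we also have on $\mathcal A$
\[
R=\bar d+(\wh\alpha-\alpha)\,\EE d_\alpha(\alpha,Y)+\cO(re^{-r/2}/n),\qquad
\wh\alpha-\alpha=\frac{U-1}r-\frac{\bar Z}{r^2}-(2+r^{-2})R+\cO(1/n).
\]
Here $\EE d_\alpha=O(e^{-r})$, $\EE\bar d=\EE\bar Z=0$ and $\EE(U-1)=-1/n$. Taking expectations on $\mathcal A$ gives $\EE[R\mathbf 1_{\mathcal A}]=O(re^{-r/2}/n)$. The second claim follows because $\wh\sigma^2-U=-2rR+\cO(e^{-r/2}/n)$ on $\mathcal A$.
\end{proof}

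\subsection{Overlapping components}

Near $\mu=0$ the regular parameter is $\kappa=w^2$.

\begin{lemma}\label{lem:low}
Fix $u_1<\infty$. Uniformly in $0\le u\le u_1$, we can write $\wh\kappa=(\kappa+\zeta)_+$ with
\[
\zeta=\cO(n^{-1/2}),\qquad \kappa\,\EE\zeta=O(w/n),\qquad \kappa\,\EE(\wh\kappa-\kappa)=O(1/n).
\]
If $n\to\infty$ and $u\to0$, then $\sqrt n\,\zeta\Rightarrow N(0,6)$.
\end{lemma}

\begin{proof}
In this proof we rescale so that $v=1$. Let $p_w$ be the mixture density with $\mu^2=w$ and $\sigma^2=1-w$. With $y=x^2$ and $\mathcal C(s)=\log\cosh\sqrt s$,
\[
\log p_w(x)=-\frac12\log(2\pi(1-w))-\frac{y+w}{2(1-w)}+\mathcal C\Big(\frac{wy}{(1-w)^2}\Big),\qquad
\mathcal C'(s)=\sum_{j\ge0}\frac1{s+\pi^2(j+\frac12)^2}.
\]
The derivative in $w$ vanishes at $w=0$. So the score for $\kappa$, namely $\mathsf s(w,y)=(2w)^{-1}\partial_w\log p_w$, is smooth on $[0,1)\times[0,\infty)$. It and its derivatives grow at most polynomially in $y$, locally uniformly in $w$. Expanding gives $\mathsf s(0,y)=-(y^2-6y+3)/12$.

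The function $\mathsf s(w,\cdot)$ is strictly concave. This is clear for $w=0$, and for $w>0$ it follows from the strict concavity of $s\,\mathcal C'(s)$. Under $p_w$ it is orthogonal to $1$ and $y$, because $\int p_w=\int x^2p_w=1$ for all $w$. It therefore has two zeros, and is positive between them and negative outside. Subtracting from $\mathsf s(w',\cdot)$ its chord through these two points gives a function with the same signs. Hence
\[
I(w',w):=\EE_w[\mathsf s(w',Y^2)\,\mathsf s(w,Y^2)]>0\qquad\text{for all }w,w'\in[0,1).
\]
Differentiating $\EE_w\mathsf s(w',Y^2)$ in $\kappa$ and integrating from $w'^2$, we get
\[
\EE_w\mathsf s(w',Y^2)=(w^2-w'^2)\,\bar I(w',w),
\]
where $\bar I(w',w)$ is an average of $I(w',\cdot)$ between $w'$ and $w$. On compact subsets of $[0,1)^2$ we have $\bar I\ge c$ and $|\bar I(w',w)-I(w,w)|\le C|w'-w|$.

By Lemma~\ref{lem:basic}, there is $w_1<1$, larger than every $w$ considered, with $\Pr(\wh w>w_1)\le C_mn^{-m}$ for all $m$. On this negligible event set $\zeta=\wh\kappa-\kappa$. Define
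\[
\mathcal Z(w')=\overline{\mathsf s(w',Y^2/\wh v)}-\EE_w\mathsf s(w',Y^2).
\]
Then $\sup_{[0,w_1]}(|\mathcal Z|+|\mathcal Z'|)=\cO(n^{-1/2})$. Indeed, replacing $\wh v$ by $1$ costs $\cO(n^{-1/2})$. The supremum of the remaining centred average is bounded by its value at $0$ plus the integral of its absolute derivative, and likewise for its derivative. Expanding in $\wh v$ also gives
\begin{equation}\label{eq:Z}
\mathcal Z(w)=\overline{\mathsf s(w,Y^2)}-(\wh v-1)\,\EE_w[Y^2\mathsf s_y(w,Y^2)]+\cO(1/n)=\cS(1).
\end{equation}

By \eqref{eq:ml}, $\wh w$ maximizes the likelihood of the data $Y_i/\sqrt{\wh v}$ in the family $p_{w'}$. So $\mathcal Z(\wh w)+(\kappa-\wh\kappa)\bar I(\wh w,w)$ is zero if $\wh w>0$, and is nonpositive if $\wh w=0$. In both cases
\[
\wh\kappa=(\kappa+\zeta)_+,\qquad \zeta=\mathcal Z(\wh w)/\bar I(\wh w,w)=\cO(n^{-1/2}).
\]
Moreover $\zeta=\mathcal Z(w)/I(w,w)+\zeta'$ with $|\zeta'|\le|\wh w-w|\,\cO(n^{-1/2})$. Both $|\wh w-w|^2$ and $w|\wh w-w|$ are at most $|\wh\kappa-\kappa|$. Hence $\zeta'=\cO(n^{-3/4})$ and $w\zeta'=\cO(1/n)$, which bounds $\kappa\EE\zeta$. The next bound follows from $0\le\kappa(\wh\kappa-\kappa-\zeta)\le\zeta^2/4$. Finally, $I(0,0)=1/6$ and $\EE_0[Y^2\mathsf s_y(0,Y^2)]=0$. The limit law follows from \eqref{eq:Z} and Lyapunov's central limit theorem.
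\end{proof}

\subsection{Expected change in one round}

With $Z\sim N(0,1)$, define
\[
A(u)=\EE[Z^2\sech(rZ)],\quad J=1-qe^{-u/2}A,\quad g=-\frac{2uA'}A,\quad \lambda=\frac{2uJ'}{1-J}=u+g-2z .
\]
These functions are smooth in $u\in[0,\infty)$. Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
gA=r\,\EE[Z^3\tanh(rZ)\sech(rZ)],\qquad (3-g)A=\EE[Z^4\sech(rZ)].
\end{equation}
Lemma~\ref{lem:J} below shows that $0<J<1$ for $u>0$. We now use the coordinates $\theta=\mu/\sigma^2$ and $v$.

\begin{lemma}\label{lem:gen}
Let $h(\theta,v)$ be smooth for $\theta,v>0$, with $0\le h\le v$. For $\sigma=1$, uniformly for $u$ in compact subsets of $(0,\infty)$, we have $\EE h(\wh\theta,\wh v)=h+\cL h/n+O(n^{-3/2})$, where
\[
\cL h=\frac q{2J}h_{\theta\theta}+b\,h_\theta+q\,h_{vv},\qquad b=\frac rJ\Big(3-\frac{1-J}J(2uz-\lambda)\Big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:low}, outside an event of probability $O(n^{-m})$ for every $m$, the estimate $(\wh\theta,\wh v)$ lies in a small neighbourhood of $(r,1+u)$, at distance $\cO(n^{-1/2})$ from that point. We discard the exceptional event.

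Let $f(\theta,y)=y\tanh(\theta y)$, and let $m(\theta,v)$ be the positive root of $m^2+m/\theta=v$. The first equation in \eqref{eq:ml} reads $\overline{f(\wh\theta,Y)}=m(\wh\theta,\wh v)$. At $(r,1+u)$,
\[
m=r,\quad m_\theta=\frac1q,\quad m_v=\frac rq,\quad m_{\theta\theta}=-\frac{2r(3+4u)}{q^3},\quad m_{vv}=-\frac{2r^3}{q^3}.
\]
The mixture has density $e^{-u/2}\cosh(rx)$ with respect to $N(0,1)$. With $a=(1-J)/q$, this and \eqref{eq:parts} give
\begin{gather*}
\EE f=r,\quad \Var f=1-a,\quad \Cov(f,Y^2)=2r,\quad \Var Y^2=2q,\\
\EE f_\theta=a,\quad \EE[ff_\theta]=-\tfrac12\EE f_{\theta\theta}=ag/r,\quad \EE[Y^2f_\theta]=(3-g)a .
\end{gather*}
Since $m_\theta-a=J/q$, a first-order expansion gives
\[
\wh\theta-r=\bar\iota+\cO(1/n),\qquad \iota=\frac qJ\Big(f-r-\frac rq(Y^2-1-u)\Big).
\]
The variable $\iota$ has variance $q/J$ and is uncorrelated with $Y^2$. Expanding to second order and taking expectations gives $\EE(\wh\theta-r)=b/n+O(n^{-3/2})$, where
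\[
\frac Jq\,b=\Cov(f_\theta,\iota)+\frac q{2J}(\EE f_{\theta\theta}-m_{\theta\theta})-q\,m_{vv}
=\frac qJ\Big(\frac{r(3+4u)}{q^3}-\frac{ra}q(3+u-g)\Big)+\frac{2r^3}{q^2}.
\]
This is the stated value, because $u+z-g=2uz-\lambda$. Since $\wh v$ is unbiased with variance $2q/n$, Taylor's formula for $h$ finishes the proof.
\end{proof}

\section{A contracting function}

Let $\Pi(u)\ge0$ be smooth, and put
\begin{equation}\label{eq:h}
F(u)=\int_0^u\frac{\Pi(s)}{1+s}\,ds,\qquad h=ve^{-F(u)},\qquad \cE[\Pi]=1+\frac{\cL h}h .
\end{equation}
We have $\theta^2v=u(1+u)$. Let a dot denote the derivative with respect to $\log(\theta^2v)$, that is, $\frac{u(1+u)}q\frac d{du}$. Then $\dot F=z\Pi/2$, $\dot z=z(1-z)(1-z/2)$, and
\[
\frac{\theta h_\theta}h=-2\dot F,\qquad \frac{\theta^2h_{\theta\theta}}h=4\dot F^2+2\dot F-4\ddot F,\qquad \frac{v^2h_{vv}}h=\dot F^2-\dot F-\ddot F .
\]
Substitution in Lemma~\ref{lem:gen} gives
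\begin{equation}\label{eq:E}
\cE[\Pi]=1+\frac\Pi J(z\Pi-1-z^2)-z(1-z)\Pi+\frac{z\Pi(1-J)}{J^2}(2uz-\lambda)-\frac{2\dot\Pi}J-u\omega^2\Big(\frac z2\Pi(1-\Pi)+\dot\Pi\Big).
\end{equation}
The choice $\Pi=1$ gives $h=\sigma^2$. By Lemma~\ref{lem:J}(b), $\cE[1]\sim3/(4u^3)$ as $u\to0$, which is the upward bias mentioned in the introduction. We want a choice with $\cE[\Pi]<0$ everywhere, and for this we need accurate bounds on $J$ and $\lambda$.

\begin{lemma}\label{lem:J}
Let $u>0$, $B=18+67u+24u^2$ and $D=2uz^2=8u^3/q^2$.
\begin{enumerate}
\item[(a)] $\lambda\ge\lambda_0:=16u^3(11+3u)/(qB)$.
\item[(b)] $0<J\le D/3$, and $J=\frac83u^3+O(u^4)$ as $u\to0$.
\item[(c)] If $u\ge4/3$, then $1-J\le\dfrac{15(u+2)}{2(3u+1)^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\chi(y)=\tanh(y)/y$. With $s=2y$, comparison of power series gives
\[
4\sinh^2y\,\big[5y^2-3(\chi^{-2}+3\chi^{-1}-4)\big]=\sum_{j\ge8,\ j\text{ even}}(j-4)(j-6)\frac{s^j}{j!}\ge0 .
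\]
Let $\langle\cdot\rangle$ be the mean under the density proportional to $x^4e^{-x^2/2}\sech(rx)$, and let $\tau=\langle\chi(rx)\rangle$. Integration by parts and the last inequality, with $y=rx$, give
\[
5=\big\langle x^2(1+u\chi(rx))\big\rangle\ge\big\langle\mathsf k(\chi(rx))\big\rangle,\qquad
\mathsf k(\chi)=\frac35(\chi^{-2}+3\chi^{-1}-4)\Big(\frac1u+\chi\Big).
\]
The function $\mathsf k$ is convex and strictly decreasing on $(0,1]$. By Jensen's inequality, $\mathsf k(\tau)\le5$.

Put $\beta=5u(6+u)/(18+19u)$. The inequality $\mathsf k(1/(1+\beta))\ge5$ is equivalent to
\[
\frac3{1+\beta}+\frac5{5+\beta}\ge\frac5\beta-\frac3u=\frac{16}{6+u},
\]
and hence to $648+396u-682u^2+157u^3+18u^4\ge0$. This holds because $648+18u^4\ge216u^2$ and $396u+157u^3\ge498u^2$. Therefore $\tau\ge1/(1+\beta)$. By \eqref{eq:parts}, $g=u\tau(3-g)$, and so
\[
g\ge\frac{3u}{1+u+\beta}=\frac{3u(18+19u)}B.
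\]
Adding $u-2z$ gives (a). For later use we note the identity
\begin{equation}\label{eq:gap}
D-\frac{1+3u}q\lambda_0=D\,\frac{q(3u-4)}B=\frac{\lambda_0}2\cdot\frac{3u-4}{3u+11}.
\end{equation}

(b) Let $\Lambda=-\log(1-J)$, so that $\Lambda(0)=0$ and $\Lambda'=\lambda/(2u)$. By (a), $J$ is positive and increasing. Its expansion follows from $A=1-\frac32u+\frac{25}8u^2-\frac{427}{48}u^3+O(u^4)$. By Cauchy--Schwarz,
\[
(1+u)^{-3}=\big(\EE[Z^2e^{-uZ^2/2}]\big)^2\le A\,\EE[Z^2e^{-uZ^2}\cosh(rZ)]=A\,q^{-5/2}(1+3u)e^{u/(2q)} .
\]
Hence
\[
J\le\Lambda\le\frac u2+\frac u{2q}+3\log(1+u)+\log(1+3u)-\frac72\log q .
\]
The right side vanishes at $0$, and its derivative is
\[
\frac{2u^2}{q^2}+\frac{6u^2}{q(q^2-u^2)}\le\frac{8u^2(3+2u)}{3q^3}=\frac{D'}3 .
\]
The last inequality reduces to $6u^2-u+2\ge0$. So $J\le D/3$.

(c) For $u\le1$, \eqref{eq:gap} gives $\lambda\ge qD/(1+3u)$. Hence
\[
\Lambda(1)\ge\int_0^1\frac{4u^2\,du}{(1+2u)(1+3u)}=\frac23-\log3+\frac49\log4>0.184 .
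\]
For $u\ge1$ we have $3qB(\lambda_0-u+\frac13)=u(u-1)(102u-49)+18>0$, so $\lambda\ge u-\frac13$. It is therefore enough to show that
\[
\varphi(u)=0.184+\frac{u-1}2-\frac{\log u}6-\log\frac{2(3u+1)^2}{15(u+2)}
\]
is positive. This function is convex, and $\varphi'(8/3)<0<\varphi'(3)=2/45$. Since $\varphi(3)>0.02$, its minimum is at least $0.02-2/135>0$.
\end{proof}

\begin{lemma}\label{lem:lyap}
Define $P\in[0,1)$ by $J=P(3-P)/2$. There is $\eta\in(0,\frac14)$ such that the choice $\Pi=(1-\eta\omega)P$ in \eqref{eq:h} has the following properties.
\begin{enumerate}
\item[(a)] $\cL h<-h$ for all $u>0$.
\item[(b)] $F$ is a smooth increasing bijection of $[0,\infty)$, and $F=\frac49(1-\eta)u^4+O(u^5)$ as $u\to0$.
\item[(c)] $\log h=\log\sigma^2+\mathrm{const}-F_0(\log\omega)$, where $F_0^{(j)}(\ell)=\eta e^\ell+O(e^{2\ell})$ for $\ell\le0$ and $j=0,1,2$.
\end{enumerate}
In particular, $h\asymp\sigma^2$ and $e^{-F}\asymp\omega$ with absolute constants.
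\end{lemma}

\begin{proof}
We have $P\sim\frac23J$ at $0$, and $1-P$ and $P'$ decay exponentially as $u\to\infty$. Since $F_0'=1-\Pi$, this gives (b) and (c). For (a), we first show that $\cE[P]<0$ for all $u>0$.

The definition of $P$ gives
\[
J-P=\frac{P(1-P)}2,\quad 1-J=\frac{(1-P)(2-P)}2,\quad
\dot P=\frac PJ\Big(1+\frac P{3-2P}\Big)\frac{1+u}{2q}\lambda(1-J)\ge0 .
\]
We drop the last term of \eqref{eq:E}, which is nonpositive, and use $\lambda\ge\lambda_0$. The result is $\cE[P]\le P(1-J)J^{-2}\,\mathcal G$, where
\[
\mathcal G=\Big(D-\frac{1+3u}q\lambda_0\Big)-\frac{1+u}q\,\frac{\lambda_0P}{3-2P}+J\Psi,\qquad
\Psi=\frac{1-zP}{2-P}-z^2=\frac12-z^2+\frac{P(1-2z)}{2(2-P)} .
\]

\emph{The case $u\ge4/3$.} Here $z\ge8/11$, so $\Psi<0$. Lemma~\ref{lem:J}(c) says that $1-P\le5/(3u+1)$, which is equivalent to $\frac P{3-2P}\ge\frac{3u-4}{3u+11}$. Since $(1+u)/q\ge\frac12$, identity \eqref{eq:gap} gives $\mathcal G<0$.

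\emph{The case $0<u\le4/3$.} By \eqref{eq:gap} and $D\ge3J$, it suffices to prove $\Psi<3q(4-3u)/B$. We have
\begin{equation}\label{eq:margin}
\frac{3q(4-3u)}B-\Big(\frac12-z^2\Big)=\frac{6-13u-40u^2+148u^3-48u^4}{2q^2B}.
\end{equation}
The numerator equals $2+6u^4+u(2-7u)^2+(1-3u)^2(4+7u-6u^2)$, which is at least $2$ on $[0,4/3]$. This settles $u\ge\frac12$, where $1-2z\le0$. For $u\le\frac12$, the quantity \eqref{eq:margin} is at least $1/230$. There $P\le J\le D/3\le\frac23z^3\le\frac1{12}$, so
\[
\frac{P(1-2z)}{2(2-P)}\le\frac29z^3(1-2z)\le\frac3{1024}<\frac1{230}.
\]
Thus $\cE[P]<0$ in both cases.

By \eqref{eq:E}, $\cE[(1-\eta\omega)P]=\cE[P]+\eta\cE_1+\eta^2\cE_2$, with $\cE_1,\cE_2$ independent of $\eta$. By Lemma~\ref{lem:J}(b), all three coefficients extend continuously to $u=0$, and $\cE[P](0)=-5/3$. As $u\to\infty$, we have $z=1-O(\omega)$ and $\dot\omega=-\omega/2+O(\omega^2)$, while $J$ and $P$ tend to $1$ exponentially. So $\cE_1=-\omega+O(\omega^2)$ and $\cE_2=O(\omega^2)$. The sum is therefore negative beyond some value of $u$ that does not depend on $\eta\in(0,1)$. On the remaining compact interval it is negative once $\eta$ is small.
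\end{proof}

We fix this $\eta$, $F$ and $h$. Define the increments
\[
\Delta=F(\wh u)-F(u),\qquad \Upsilon=\log(\wh h/h)=\xi-\Delta .
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:lyap}, $e^{\pm\Upsilon}=\cO(1)$.

\begin{lemma}\label{lem:step}
Uniformly in $u\ge0$, the following hold for all large $n$.
\begin{enumerate}
\item[(a)] $\Upsilon$, $\xi$ and $\Delta$ are $\cS(1)$.
\item[(b)] If $\varphi(a,a')$ and its derivatives up to order two are bounded by $C_1e^{C_1(|a|+|a'|)}$, then
\[
\EE\varphi(\Upsilon,\xi)=\EE\varphi(\log U,0)+O(\omega/n).
\]
The implied constant and the threshold for $n$ depend only on $C_1$.
\item[(c)] $\EE e^{t_n\Upsilon}\le\rho_n(1-c\,\omega/n)$.
\item[(d)] $\EE\Delta\ge c/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Large $u$.} Let $u\ge u_0$. By Lemma~\ref{lem:high}, $\log\wh\sigma^2=\log U+\cS(\omega^2)$. By \eqref{eq:xi}, $\xi=\cS(\omega^{1/2})$. Hence $\wh\omega/\omega=\wh\sigma^2e^{-\xi}=U+\cS(\omega^{1/2})$ and $\log(\wh\omega/\omega)=\cS(1)$. Lemma~\ref{lem:lyap}(c) now gives
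\begin{equation}\label{eq:Ups}
\Upsilon=\log\wh\sigma^2-\eta(\wh\omega-\omega)+\cS(\omega^2)=\log U-\eta\omega(U-1)+\cS(\omega^{3/2}).
\end{equation}
This proves (a). For (b), expand $\varphi$ around $(\log U,0)$. The remainder is $\cO(\omega/n)$. The term $2r\omega\bar Z$ of $\xi$ contributes nothing, as $\bar Z$ is independent of $U$. Each other linear term is $\cS(\omega)$ multiplied by a constant plus $\cO(n^{-1/2})$, so it has mean $O(\omega/n)$. In the same way, \eqref{eq:Ups} and \eqref{eq:tilt} give
\[
\EE e^{t_n\Upsilon}=\rho_n\Big(1-t_n(2t_n-1)\frac{\eta\omega}n\Big)+O(\omega^{3/2}/n).
\]
So (c) holds for $u\ge u_1$, where $u_1\ge u_0$ is an absolute constant.

\emph{Bounded $u$.} Let $u\le u_1$. By Lemma~\ref{lem:lyap}(b), $F$ is $w^4$ times a smooth function of $w$. As a function of $\kappa=w^2$ it is therefore $C^2$ on $[0,1)$, with $F_\kappa(0)=0$ and $F_{\kappa\kappa}(0)=2c_0$, where $c_0=\frac49(1-\eta)$. Since $|F_\kappa|\le C\kappa$ on our range, Lemma~\ref{lem:low} gives $\Delta=\cS(1)$. This proves (a). It also proves (b), because both expectations equal $\varphi(0,0)+O(1/n)$.

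By (a), $\EE e^{t_n\Upsilon}-\EE e^\Upsilon=O((1-t_n)/n)$. Also $n(\rho_n-1)\to-1$. By compactness, (c) follows once we show that
\[
\limsup\,n(\EE e^\Upsilon-1)<-1\qquad\text{whenever }n\to\infty\text{ and }u\to u_*\in[0,u_1].
\]
If $u_*>0$, this is Lemma~\ref{lem:gen} together with Lemma~\ref{lem:lyap}(a). Suppose $u_*=0$. Then $F_\kappa=(2c_0+o(1))\kappa$ and $\|e^{-\Delta}-1\|_2=o(n^{-1/2})$. Using $\EE e^\xi=1$, Taylor's formula and Lemma~\ref{lem:low}, we get
\[
\EE e^\Upsilon-1=\EE(e^{-\Delta}-1)+o(1/n)=-c_0\,\EE(\wh\kappa^2-\kappa^2)+o(1/n).
\]
Now $\wh\kappa^2-\kappa^2\ge2\kappa\zeta+\zeta_+^2$. By Lemma~\ref{lem:low}, $n\kappa\EE\zeta\to0$ and $n\EE\zeta_+^2\to3$. The upper limit is thus at most $-3c_0=-\frac43(1-\eta)<-1$.

\emph{Part (d).} By Jensen's inequality, (c), $\rho_n\le1-1/n$ and $t_n\le1$, we have $\EE\Upsilon\le-(1+c\omega)/n$. With \eqref{eq:xi} this gives $n\EE\Delta\ge w^2+c\omega-O(n^{-1/2})$. Since $w+\omega=1$, the right side is bounded below by a positive constant for large $n$.
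\end{proof}

\section{A random walk killed near the origin}

Let $Q$ be a nonnegative kernel on $[0,\infty)$. In this section, $Q_x[\cdot]$ is the integral against $Q(x,dx')$, and $\Delta=x'-x$.

\begin{lemma}\label{lem:walk}
Suppose that $0<\nu\le1$ and that, for all $x\ge0$,
\begin{gather*}
C_0^{-1}\nu e^{-x}\le1-Q_x[1]\le C_0\nu e^{-x},\\
|Q_x[\Delta]|+|Q_x[\Delta^2]-2\nu|\le C_0\nu e^{-x},\qquad Q_x[|\Delta|^3e^{|\Delta|}]\le C_0\nu .
\end{gather*}
Let $e_\delta(x)=e^{-\delta x}$ with $\delta>0$. Then, for all $x$ and $k\ge0$,
\[
Q^ke_\delta(x)\le C(C_0,\delta)\,(1+x)(1+k\nu)^{-3/2}.
\]
Moreover, there is $x_1=x_1(C_0)$ such that, for $x_1\le x\le x_2$ and $k\ge0$,
\[
Q^ke_\delta(x)\ge c(C_0,\delta,x_2)\,(1+k\nu)^{-3/2}.
\]
\end{lemma}

\begin{proof}
We perturb the solution $xT^{-3/2}e^{-x^2/(4T)}$ of the heat equation into a supersolution and a subsolution. In this proof $C$ depends only on $C_0$. The constant $A$ is large and is chosen first. Then $T\ge T_0$, where $T_0$ is large in terms of $A$. Primes denote derivatives in $x$. By Taylor's formula,
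\begin{equation}\label{eq:QG}
\big|QG-Q_x[1]G-\nu G''\big|\le C_0\nu\big(e^{-x}(|G'|+|G''|)+G^*\big),\qquad G^*(x)=\sup_{x'\ge0}e^{-|x'-x|}|G'''(x')| .
\end{equation}
Below, $y\ge1$ is a shift of $x$, so moving from $x$ to $x'$ changes $y$ by a factor of at most $1+|x'-x|$. The weight in $G^*$ absorbs powers of this factor. We also use Young's inequality: for every $\varsigma>0$ and $m\ge0$,
\begin{equation}\label{eq:young}
\mathcal R:=\frac mT+\frac1{T\sqrt y}+\frac1{T^2}\le\varsigma(m^3+y^{-5/2})+C_\varsigma T^{-5/4}.
\end{equation}

\emph{Upper bound.} Put $y=x+A$, $m=y/(T+Ay)$, $a=Am\in(0,1)$ and
\[
G_T=\Phi\,T^{-3/2}\exp(-T^{-1/8}-W),\qquad \Phi=y+\sqrt y,\qquad W=\frac{y^2}{4(T+Ay)} .
\]
Direct differentiation gives
\[
\partial_TW=-\frac{m^2}4,\quad W'=\frac{m(2-a)}4=\frac{y(1-a)(2-a)}{4T},\quad W''=\frac{(1-a)^3}{2T},\quad |W'''|\le\frac{3A}{2T^2}.
\]
Also $y^{-1}-\frac12y^{-3/2}\le\Phi'/\Phi\le y^{-1}$ and $\Phi''/\Phi\le-\frac18y^{-5/2}$. Therefore
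\[
\frac{\partial_TG_T-G_T''}{G_T}\ge\frac3{16}Am^3+\frac18y^{-5/2}+\frac18T^{-9/8}-\frac{3Am}T-\frac1{2T\sqrt y}.
\]
Since $m$ and $1/y$ are at most $1/A$, we have $|(\log G_T)'|\le\frac12$, and
\[
|G_T'|+|G_T''|\le C(A^{-1}+T^{-1})G_T,\qquad G_T^*\le C(m^3+A^{-1}y^{-5/2}+A\mathcal R)G_T .
\]
So the killing $(1-Q_x[1])G_T$ outweighs the $e^{-x}$ term in \eqref{eq:QG}. On $[T,T+1]$ we have $|\partial_T^2\log G|\le C\mathcal R$, whence $G_{T+\nu}\ge G_T+\nu\partial_TG_T-C\nu\mathcal RG_T$. Altogether,
\[
\frac{G_{T+\nu}-QG_T}{\nu G_T}\ge\Big(\frac{3A}{16}-C\Big)m^3+\Big(\frac18-\frac CA\Big)y^{-5/2}+\frac18T^{-9/8}-CA\mathcal R\ge0,
\]
by \eqref{eq:young}. Take also $A\ge1/(4\delta)$. Since $W\le y/(4A)$, the function $e_\delta$ is at most a constant times $G_{T_0}$. The upper bound follows from $Q^kG_{T_0}\le G_{T_0+k\nu}$.

\emph{Lower bound.} Now put $y=x+1$, $m=y/T$ and $G_T=\Phi\,p\,\Xi$, where
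\[
\Phi=y-\sqrt{Ay},\qquad p=T^{-3/2}e^{-y^2/(4T)},\qquad \Xi=1+T^{-1/8}-Ay^3/T^2 .
\]
We claim that $QG_T\ge G_{T+\nu}$ wherever $G_{T+\nu}>0$. At such points $y>A$ and $Ay^3\le2(T+1)^2$. Hence $|\Xi|\le C$, $Am\le1$, $0<\Phi\le y$ and $0<\Phi'\le1$. Differentiation gives
\[
\frac{G_T''-\partial_TG_T}p=\Xi\Big(\frac{\sqrt A}{4y^{3/2}}-\frac{\sqrt{Ay}}{2T}\Big)+\Phi\Big(Am^3+\frac18T^{-9/8}-\frac{6Am}T\Big)-6Am^2\Phi' .
\]
We have $|G_T|+|G_T'|+|G_T''|\le Cyp$. The product rule and the bound $p(x')\le p(x)e^{m|x'-x|/2}$ give
\[
G_T^*+\sup_{[T,T+1]}|\partial_T^2G|\le yp\,\big(C\sqrt A\,y^{-7/2}+Cm^3+C_A\mathcal R\big).
\]
Choose $A$ so large that the terms $C(e^{-x}+\sqrt Ay^{-7/2})$ are at most $\frac1{16}\sqrt Ay^{-5/2}$ for $y>A$. Then \eqref{eq:QG} yields
\[
\frac{QG_T-G_{T+\nu}}{\nu yp}\ge\Big(\frac\Xi4-\frac1{16}\Big)\sqrt A\,y^{-5/2}+\frac\Phi y\Big(Am^3+\frac18T^{-9/8}\Big)-Cm^3-C_A\mathcal R .
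\]
If $y\le4A$, the right side tends uniformly to $\frac3{16}\sqrt Ay^{-5/2}>0$ as $T\to\infty$. If $y>4A$, then $\Phi/y\ge\frac12$. In addition, either $\Xi\ge\frac12$ or $y^{-5/2}\le C_AT^{-5/3}$. So the first term is at least $\frac1{16}\sqrt Ay^{-5/2}-C_AT^{-5/3}$, and the right side is nonnegative by \eqref{eq:young}. This proves the claim.

It follows that $Q(G_T)_+\ge(G_{T+\nu})_+$ everywhere, and so $Q^k(G_{T_0})_+\ge G_{T_0+k\nu}$. Take $x_1=4A$, and take $T_0$ so large that $\Xi\ge\frac12$ on $[x_1,x_2]$ for all $T\ge T_0$. On this interval $G_{T_0+k\nu}\ge c(1+k\nu)^{-3/2}$. The function $(G_{T_0})_+$ is bounded with compact support, so it is at most a constant times $e_\delta$. The lower bound follows.
\end{proof}

\section{Model collapse: Proofs of the theorems}

Write $L_k=F(M_k^2/\Sigma_k^2)$, $H_k=V_ke^{-L_k}$ and $\Omega_k=\Sigma_k^2/V_k$. By Lemma~\ref{lem:lyap}, $H_k\asymp\Sigma_k^2$ and $e^{-L_k}\asymp\Omega_k$. By scale equivariance, the law of $(\Upsilon,\xi,\Delta)$ in a round depends only on $n$ and the current value of $L_k$. We take $n_0$ large enough for the finitely many uses of Lemma~\ref{lem:step} below.

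\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:step}(c), $H_k^{t_n}$ is a nonnegative supermartingale with $\EE H_k^{t_n}\le\rho_n^kH_0^{t_n}$. Apply the maximal inequality from time $k$ onwards.

(b) For $0\le\delta\le1$, define a kernel by
\[
Q_\delta G(x)=\rho_n^{-1}\,\EE\big[e^{t_n\Upsilon+\delta\xi}G(x+\Delta)\big],\qquad\text{where }F(u)=x .
\]
We check the hypotheses of Lemma~\ref{lem:walk} with $\nu=s_n^2/2\asymp1/n$. By Lemma~\ref{lem:step}(b) and (c), $1-Q_01\asymp e^{-x}/n$. Part (b) with $\varphi(a,a')=e^{t_na}(e^{\delta a'}-1)/\delta$ gives $|Q_\delta1-Q_01|\le C\delta e^{-x}/n$. So the first hypothesis holds for all $\delta\le\delta_0$, where $\delta_0>0$ is absolute. The second follows from \eqref{eq:tilt} and part (b) with $\varphi=e^{t_na+\delta a'}(a'-a)^j$, $j=1,2$. The third follows from part (a). The constant $C_0$ is absolute.

Since $H_k^{t_n+\delta}=H_k^{t_n}V_k^\delta e^{-\delta L_k}$, the Markov property gives
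\begin{equation}\label{eq:moment}
\EE H_k^{t_n+\delta}=\rho_n^k\,H_0^{t_n}V_0^\delta\;Q_\delta^ke_\delta(L_0).
\end{equation}
Let $\pi_k=(1+k/n)^{-3/2}\rho_n^k$. We claim that, for $0<\delta\le\delta_0$,
\begin{equation}\label{eq:freeze}
\EE H_k^{t_n+\delta}\asymp\pi_k,
\end{equation}
with constants that depend only on $\mu_0,\sigma_0,\delta$. The upper bound follows from \eqref{eq:moment} and Lemma~\ref{lem:walk}.

For the lower bound we first move the chain beyond $x_1$. By Lemma~\ref{lem:step}(a) and (d), the increments of $L_k$ have conditional means in $[c/n,C/n]$. Those of $\log V_k$ have conditional means $O(1/n)$, and both have conditional variances $O(1/n)$. Let $k_1=jn$ for a large absolute integer $j$. By Chebyshev's inequality, with probability at least $\frac12$,
\[
x_1\le L_{k_1}\le L_0+Cj\qquad\text{and}\qquad V_{k_1}\ge e^{-Cj}V_0 .
\]
For $k\ge k_1$, apply \eqref{eq:moment} from time $k_1$ on this event, and use the lower bound of Lemma~\ref{lem:walk}. For $k<k_1$ we have $\EE\log H_k\ge\log H_0-Cj$, and Jensen's inequality suffices. This proves \eqref{eq:freeze}.

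Markov's inequality and \eqref{eq:freeze} give the upper bound in the theorem for every $\epsilon$. For the lower bound, let $\delta=\delta_0/3$ and $s=t_n+2\delta\le2$. For $R\ge1$,
\[
\EE H_k^s\le R^{-\delta}\big(\EE H_k^{s-\delta}+\EE H_k^{s+\delta}\big)+R^2\Pr(H_k>1/R).
\]
All three moments are of order $\pi_k$ by \eqref{eq:freeze}. Taking $R$ large in terms of $\mu_0,\sigma_0$ shows that $\Pr(H_k>1/R)$ is at least a constant times $\pi_k$. Since $H_k\asymp\Sigma_k^2$, the claim holds with $\epsilon_0=cR^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Lemma~\ref{lem:step}(a) and (d), $\EE e^{-\delta\Delta}\le1-c/n$ for a small absolute $\delta\in(0,1)$. Hence
\[
\sum_k\EE\Omega_k\le C\sum_k\EE e^{-\delta L_k}\le Cn .
\]
By Lemma~\ref{lem:step}(b), $\EE\Upsilon=-\gamma_n+O(\omega/n)$. We can therefore write
\[
\log H_k=\log H_0-k\gamma_n+A_k+N_k,
\]
where $\EE\sup_k|A_k|\le C$, and $N_k$ is a martingale whose increments have conditional variance at most $C/n$.

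Let $\ell=2\log(\sigma_0/\epsilon)$, $\Upsilon_k=\log(H_k/H_{k-1})$ and $K=\min(K_\epsilon,k)$ for $k\ge1$. Both $\EE N_K^2$ and $\EE\Upsilon_K^2\le\EE\sum_{j\le K}\Upsilon_j^2$ are at most $C\,\EE K/n$. Since $\Sigma_{K-1}>\epsilon$, we have $\log(H_K/H_0)\ge-\ell-C-|\Upsilon_K|$. Thus
\[
\gamma_n\EE K\le\ell+C+C\sqrt{\EE K/n}.
\]
As $\gamma_n\asymp1/n$, letting $k\to\infty$ gives $\EE K_\epsilon\le Cn(1+\ell)$. For $K=K_\epsilon$ we also have $\log(H_K/H_0)\le-\ell+C$. So
\[
\EE|\gamma_nK-\ell|\le C+\EE\big(|A_K|+|N_K|+|\Upsilon_K|\big)\le C\sqrt{1+\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) For $n\ge n_0$, use Theorem~\ref{thm:main}(a) and $\min(1,x)\le x^{1/(2t_n)}$. Only finitely many $n$ remain, so in the rest of this proof $n\ge2$ is fixed and constants may depend on it.

By Lemma~\ref{lem:high}, $\EE\wh\sigma/\sigma\to\EE\sqrt U<1$ as $u\to\infty$. So there are $u_2$ and $a<1$ with $\EE\wh\sigma\le a\sigma$ for $u\ge u_2$. By strict concavity of the square root and compactness, after increasing $a<1$ we also have $\EE\sqrt{\wh v}\le a\sqrt v$ for $u\le u_2$. Hence
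\[
\min\big(\sqrt v,\ \sigma\sqrt{1+u_2}\big)
\]
contracts in expectation by the factor $a$ at every state. It lies between $\sigma$ and $\sigma\sqrt{1+u_2}$, and the maximal inequality gives (a).

(b) Generate round $k$ from the data $M_{k-1}+\Sigma_{k-1}Z_{k,i}$ with $Z_{k,i}$ iid $N(0,1)$, and let $U_k=n^{-1}\sum_i(Z_{k,i}-\bar Z_k)^2$. Consider one round with $\sigma=1$. As $u\to\infty$, we have $v/\wh v\le1+o(1)$ on the event $\bar Y\ge r-\sqrt r$. The complement has probability at most $e^{-r/2}$, and $\wh\omega/\omega\le1+u$ always. Therefore
\[
\limsup_{u\to\infty}\EE\sqrt{\wh\omega/\omega}\le\EE\sqrt U<1,
\]
and $\sqrt\omega$ contracts in expectation whenever $\omega$ is at most some $\omega_*>0$. For $\omega\ge\omega_*$, the bound $\wh\omega\le4eU/\bar Y^2$ shows that $\Pr(\wh\omega\le\omega_*/4)\ge c$. So $\min(\omega,\omega_*)^{1/2}$ contracts by a fixed factor at every state, and $\sum_k\EE\sqrt{\Omega_k}<\infty$.

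By Lemma~\ref{lem:high}, for $u\ge u_0$,
\[
\EE\min\big(1,|\wh\sigma^2/U-1|\big)\le\Pr(U\le\omega)+C\omega\le C\sqrt\omega,
\]
and the final bound is trivial for $u<u_0$. Also $\EE|\wh v/v-1|\le C\sqrt\omega$. Hence, almost surely,
\[
\sum_k\Big|\frac{\Sigma_k^2}{\Sigma_{k-1}^2U_k}-1\Big|<\infty,\qquad \sum_k\Big|\frac{V_k}{V_{k-1}}-1\Big|<\infty .
\]
All these ratios are positive, so their infinite products converge to finite positive limits. Since $M_k^2=V_k(1-\Omega_k)$ and $\Omega_k\to0$, both convergence claims follow. The strong law of large numbers for $\log U_j$ gives the rate $-\gamma_n$.
\end{proof}

\end{document}
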